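# Projected Muon with Nonmonotone Polynomials Converges up to a Sharp Overshoot Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Muon followed by a projection of the weights, keeping the oscillating polynomial that implementations use in place of the matrix sign. We show that convergence is decided by one number $\rho\ge1$, which measures how far the polynomial violates Chebyshev's sum inequality. On the spectral ball, the spectral sphere and the matrices of bounded rank, the threshold is $\rho=2$. Below it, the stochastic method finds stationary points of nonconvex objectives under heavy-tailed noise, with no error floor, and it attains the optimal rate $K^{-1/4}$ under bounded variance. Above it, the iterates can be trapped away from stationarity for all small stepsizes. On the Stiefel manifold the threshold drops to $\rho=1$. Muon's quintic has $1<\rho<1.78$ at every depth, so it converges on the first three sets and fails on the fourth.

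**AMS Subject Classification:** 65K05 · 90C26 · 15A42

## 1 Introduction

Muon [2] applies an odd polynomial to the singular values of a normalized momentum matrix. To control the weights, one can follow this step by a projection, such as singular value clipping or a return to the Stiefel manifold [4, 5]. The two steps use different geometries, and such a combination need not be a descent method [6].

Oikonomidis et al. [1] analyzed it as an anisotropic proximal gradient method. For a strictly increasing spectral map, their backward step on the spectral ball, the spectral sphere, the bounded-rank matrices and the Stiefel manifold is the ordinary projection [1, Table 1]. Monotonicity is what provides their convex reference function. The polynomials used in practice are not monotone, as they note [1, Appendix F.1], and they treat a monotone surrogate without constraints.

With constraints, this discrepancy cannot be handled as a small error. Muon's polynomial oscillates between about $0.68$ and $1.20$, however many iterations are taken. Moreover, the gradient need not vanish at a constrained solution, so a bound proportional to the error in the direction leaves a constant floor. In this paper we determine how much oscillation each of the four projections tolerates.

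**Contributions.**

- We introduce the overshoot constant $\rho$ of a spectral map and prove a trace inequality that gives descent on the spectral ball when $\rho<2$. On the spectral sphere and under a rank constraint the inequality has a defect, which we show telescopes along the trajectory (Section 3).
- Below the threshold we obtain rates for the standard stationarity residual, with one sample per step and heavy-tailed noise (Theorem 4.2). On the ball we also obtain rates in the spectral geometry, including for the exact matrix sign (Theorem 4.4).
- We prove that *every* map above the threshold fails on some smooth objective, from a relatively open set of starting points (Theorem 4.5).

**Table 1.** The backward step $P_C$ keeps the singular vectors of an SVD of its argument. The last column is an index that enters the bounds.

| $C$ | New singular values | Converges if | Fails if | $s$ |
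|---|---|---|---|---|
| Ball, $\sigma_1(X)\le r$ | $\min(\sigma_i,r)$ | $\rho<2$ | $\rho>2$ | $0$ |
| Sphere, $\sigma_1(X)=r$ | $r$ for $i=1$, then $\min(\sigma_i,r)$ | $\rho<2$ | $\rho>2$ | $1$ |
| $\operatorname{rank}X\le s$ | $\sigma_i$ for $i\le s$, then $0$ | $\rho<2$ | $\rho>2$ | $s$ |
| Stiefel, $X^\top X=r^2I$ | $r$ | $\min\psi'>0$ | $\rho>1$ | $0$ |

### 1.1 Related work

**Polynomial orthogonalization.** Unconstrained Muon with finitely many Newton–Schulz steps is analyzed in [7, 8, 9]. In particular, [7] proves a dimension-free $K^{-1/4}$ rate for Muon's quintic from two-sided bounds on $\psi(t)/t$. Theorem 4.5 shows that such bounds no longer suffice once a projection is added.

**Spectral methods with constraints.** With the exact sign, weight decay solves the ball-constrained problem [10, 11]. With a polynomial it has been related to a regularized problem [12]. Methods for manifolds that adapt the direction to the tangent space are studied in [13, 14]. The closest work is [1], which allows general nonsmooth terms but needs a monotone map. We are not aware of an earlier convergence guarantee or threshold for the projected method with a nonmonotone map.

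**Momentum and noise.** Our stochastic estimates use known techniques. The splitting of the momentum error is from [15], its heavy-tailed form from [16, 17], and the absorption of the drift by squared steps from [18]. The new ingredients are the deterministic inequalities and the counterexamples.

### 1.2 Notation

We work in $\mathbb R^{m\times n}$ with $n\le m$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Singular values are in nonincreasing order, and $\|X\|_{(s)}=\sum_{i\le s}\sigma_i(X)$. For a compact SVD $A=\sum_i\sigma_iu_iv_i^\top$ we write $\psi(A)=\sum_i\psi(\sigma_i)u_iv_i^\top$. The limiting normal cone is $N_C$, the matrix units are $E_{ij}$, and $\operatorname{sym}A=(A+A^\top)/2$.

## 2 Problem formulation and main algorithm

We minimize a smooth, possibly nonconvex function $f$ over a set $C$ from Table 1. Stationarity is measured by
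$$\operatorname{res}(X)=\operatorname{dist}\big(-\nabla f(X),N_C(X)\big).$$
Fix $\epsilon>0$ and put
$$\nu(W)=\|W\|+\epsilon,\qquad T(W)=\psi\big(W/\nu(W)\big).$$
Given $X^0\in C$ and gradient estimates $D^k$, the method is
$$Y^k=X^k-\gamma T(D^k),\qquad X^{k+1}=P_C(Y^k).\tag{1}$$
The following assumption is in force unless stated otherwise.

**Assumption 2.1.** $\psi\in\mathcal C^1([0,1])$ and $\psi(0)=0$. There are $a,\Lambda>0$ with $\psi(t)\ge at$ and $|\psi'(t)|\le\Lambda$ on $[0,1]$.

Call $(t_1,t_2)$ *admissible* if $t_1,t_2>0$ and $t_1^2+t_2^2<1$. These are the pairs that can occur as nonzero singular values of $W/\nu(W)$.

**Definition 2.2.** The *overshoot constant* of $\psi$ is
$$\rho=\sup\frac{\big(\lambda t_1+(1-\lambda)t_2\big)\big(\lambda\psi(t_1)+(1-\lambda)\psi(t_2)\big)}{\lambda t_1\psi(t_1)+(1-\lambda)t_2\psi(t_2)},\tag{2}$$
where $(t_1,t_2)$ is admissible and $\lambda\in[0,1]$.

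The numerator minus the denominator is $-\lambda(1-\lambda)(t_1-t_2)(\psi(t_1)-\psi(t_2))$. Hence $\rho\ge1$, and $\rho>1$ exactly when $\psi$ reverses the order of an admissible pair.

**Lemma 2.3.**

(i) If $\psi_0\le\psi\le c\psi_0$ for a nondecreasing $\psi_0\ge0$, then $\rho\le c$.

(ii) Let $q(x)=3.4445x-4.7750x^3+2.0315x^5$ be Muon's quintic, and let $\psi=q^{\circ J}$ with $J\ge1$. Then $\min(0.68,3^Jt)\le\psi(t)\le1.21$ on $[0,1]$, and $1<\rho<1.78$.

**Example 2.4 (Polar Express).** The polynomials of [3] increase on an interval $[0,\ell]$ and stay within some $\delta$ of $1$ on $[\ell,1]$. For any map of this shape, taking $\psi_0=\min(\psi,1-\delta)$ gives $\rho\le(1+\delta)/(1-\delta)$. An accuracy $\delta<1/3$ therefore guarantees $\rho<2$.

As a numerical illustration, consider the published schedule for $\ell=10^{-3}$ without its safety factor. Five stages give $\delta\approx0.12$. Four stages give $\psi(0.3)\approx0.45$ and $\psi(0.006)\approx1.55$, so the quotient in (2) is about $2.3$ at $\lambda=0.1$. The threshold thus falls between four stages and five.

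**Remark 2.5 (Weight decay).** Weight decay does not share this tolerance. For $f=-\langle W,\cdot\rangle$ and $0<\gamma<r$, the iteration $X\mapsto(1-\gamma/r)X+\gamma T(W)$ converges to $rT(W)$. Unless the nonzero singular values of $T(W)$ are all equal, this point is not stationary on any spectral ball centered at the origin.

## 3 Descent inequalities for spectral constraints

Call two nonnegative vectors $h,g$ *$\rho$-concordant* if
$$\Big(\sum_iw_ih_i\Big)\Big(\sum_iw_ig_i\Big)\le\rho\sum_iw_ih_ig_i\quad\text{for every probability vector }w.$$
The next lemma lifts the two-point condition (2) to matrices of any size. It is the source of the number $2$.

**Lemma 3.1.**

(i) If $h_i$ are the nonzero singular values of $W$ and $g_i=\psi(h_i/\nu(W))$, then $h,g$ are $\rho$-concordant.

(ii) If $h,g$ are $\rho'$-concordant for some $\rho'\geq 1$ and $0\preceq\Gamma\preceq I$, then
$$\sum_ih_ig_i-\sum_{i,j}h_ig_j\Gamma_{ij}^2\ \ge\ (2-\rho')\sum_ih_ig_i(1-\Gamma_{ii}).$$

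The double sum bounds the progress that a projection can undo.

**Proposition 3.2.** Let $C$ be the ball, the sphere or the bounded-rank set, and let $X\in C$ and $\gamma>0$. Take a compact SVD $W=\sum_ih_iu_iv_i^\top$, and put
$$M=T(W)=\sum_ig_iu_iv_i^\top,\qquad Y=X+\gamma M,\qquad Z=P_C(Y).$$
Let $O=\sum_{j\le s}\bar u_j\bar v_j^\top$, where $(\bar u_j,\bar v_j)$ are the singular pairs of $Y$ used by $P_C$. There are a matrix $R$ and numbers $\pi_i\in[0,1]$ such that:

(i) Whenever $h',g$ are $\rho'$-concordant, the matrix $W'=\sum_ih_i'u_iv_i^\top$ satisfies
$$\langle W',Z-X-R\rangle\ge\gamma(2-\rho')\sum_ih_i'g_i\pi_i.$$

(ii) $\operatorname{dist}(W,N_C(Z))^2\le4\sum_ih_i^2\pi_i$.

(iii) $\|R\|_*\le\|X\|_{(s)}-\langle O,X\rangle$.

(iv) For the ball, $R=0$ and $2\pi_i\ge1-u_i^\top Zv_i/r$.

On the two nonconvex sets, $R$ can be as large as the step itself, since the leading singular subspaces can jump. We control its sum along the trajectory by the variation of the directions. No gap between singular values is needed.

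**Assumption 3.3.** One of the following holds.

(a) $C$ is the ball, the sphere or the bounded-rank set, and $\rho<2$. We then put $\theta=(2-\rho)/4$.

(b) $C$ is the Stiefel manifold and $\psi'\ge a$. We then put $\theta=a/(2\Lambda)$.

Case (b) is essentially the monotone regime of [1], and is included to complete Table 1. Write
$$\Delta^k=X^{k+1}-X^k,\qquad\nu_k=\nu(D^k),\qquad d_k=\operatorname{dist}\big(-D^k,N_C(X^{k+1})\big).$$

**Theorem 3.4.** Let Assumption 3.3 hold. For every $\gamma>0$, every $K\ge0$ and every sequence of directions, the iterates (1) satisfy
$$\sum_{k=0}^K\langle-D^k,\Delta^k\rangle\ge\frac\theta2\sum_{k=0}^K\Big(\frac{a\gamma d_k^2}{\nu_k}+\frac{\nu_k\|\Delta^k\|^2}{\Lambda\gamma}\Big)-6\sqrt s\,\Lambda\gamma\Big(\|D^0\|+\sum_{k<K}\|D^{k+1}-D^k\|\Big).$$

The proofs are in Appendix B.

## 4 Analysis in the stochastic setting

We use independent samples $\xi^k$, a measurable choice of SVD, and the momentum
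$$D^0=\nabla f(X^0,\xi^0),\qquad D^k=\alpha\nabla f(X^k,\xi^k)+(1-\alpha)D^{k-1}.\tag{3}$$
We abbreviate $\operatorname{avg}[x_k]=\frac1{K+1}\sum_{k=0}^K\mathbb E[x_k]$.

**Assumption 4.1.** The function $f$ has an $L$-Lipschitz gradient and is bounded below by $f_\star$ on $\mathbb R^{m\times n}$. The oracle is unbiased, and $\mathbb E\|\nabla f(X,\xi)-\nabla f(X)\|^p\le\sigma^p$ for some $p\in(1,2]$.

**Theorem 4.2.** Let Assumptions 3.3 and 4.1 hold, and run (1) with (3).

(i) If $\alpha=(K+1)^{-1/p}$ and $\gamma=\bar\gamma\alpha$ with $0<\bar\gamma\le\theta\epsilon/(12\Lambda L)$, then
$$\operatorname{avg}\big[\operatorname{res}(X^{k+1})\big]=O\big((K+1)^{-\frac{p-1}{2p}}\big).$$

(ii) If $\alpha=(K+1)^{-\frac p{3p-2}}$ and $\gamma=\bar\gamma(K+1)^{-\frac{2p-1}{3p-2}}$ with any $\bar\gamma>0$, then
$$\operatorname{avg}\Big[\frac{\operatorname{res}(X^{k+1})^2}{\|\nabla f(X^{k+1})\|+\epsilon}\Big]=O(\delta_K),\qquad\delta_K:=(K+1)^{-\frac{p-1}{3p-2}}.$$

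The constants depend only on $\theta,a,\Lambda,\bar\gamma,L,\sigma,p,s$ and $f(X^0)-f_\star$, and in (i) also on $\epsilon$. They do not depend on $m$, $n$ or $r$.

**Remark 4.3.** For $p=2$, part (i) gives $K^{-1/4}$. This exponent is optimal by [19], since the setting includes unconstrained problems ($s=n=1$). The exponent $\frac{p-1}{2p}$ also appears in [1, Theorem 4.3], but there it bounds a Bregman gap, which behaves like a *squared* residual. Part (ii) needs no knowledge of $L$ and is uniform in $\epsilon$. Without constraints it gives $\operatorname{avg}\|\nabla f(X^{k+1})\|=O(\delta_K+\epsilon)$, the exponent known for normalized momentum [16, 17].

### 4.1 Rates in the spectral geometry

On the ball, the dependence on the slope $\Lambda$ can be removed, and smoothness can be measured in the spectral norm. We use the Frank–Wolfe gap divided by the radius,
$$\operatorname{gap}(X)=\|\nabla f(X)\|_*+\langle\nabla f(X),X\rangle/r.$$

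**Theorem 4.4.** Let $C$ be the ball. In place of Assumptions 2.1 and 4.1, suppose that:

- $\rho<2$ and $a\min(1,t/\ell)\le\psi(t)\le b$ on $(0,1]$, for some $a,b>0$ and $\ell\ge0$, with $t/0=\infty$;
- $\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|_{\rm op}$ on $C$;
- the oracle is unbiased, and $\mathbb E|\nabla f(X,\xi)-\nabla f(X)|^p\le\sigma^p$ for some $p\in(1,2]$ and some inner-product norm $|\cdot|\ge\|\cdot\|_*$.

Let $G_f=\max_C\|\nabla f\|$. With the parameters of Theorem 4.2(ii),
$$\operatorname{avg}\big[\operatorname{gap}(X^{k+1})\big]=O\Big(\delta_K+\sqrt{n\ell\,(G_f+\sigma+\epsilon)\,\delta_K}\Big).$$
The constant depends only on $\rho,a,b,\bar\gamma,L,\sigma$ and $f(X^0)-\min_Cf$.

For example, one may take $|A|=\|\Sigma^{-1/2}A\|$ with $\Sigma\succ0$ of unit trace.

The exact sign has $\rho=1$ and $\ell=0$, and so attains $O(\delta_K)$. This is a case in which the argument of [1, Appendix B.1] degenerates. By Lemma 2.3, Muon's quintic attains the same dimension-free rate once $J\ge\log_3(n/\delta_K)$, although it never approaches the sign.

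### 4.2 Failure above the threshold

**Theorem 4.5.** Let $\psi$ satisfy Assumption 2.1, let $r=1$, and suppose one of the following holds.

(a) $\rho>2$, $m=n=3$, and $C$ is the ball, the sphere or $\{\operatorname{rank}X\le2\}$.

(b) $\rho>1$, $m=n=2$, and $C$ is the Stiefel manifold.

Then there are a compactly supported $f\in\mathcal C^\infty$, a compact set $\mathcal K\subset C$ with nonempty interior relative to $C$, and $c,\gamma_0,e_0>0$ with the following properties. We have $\operatorname{res}\ge c$ on $\mathcal K$, and
$$P_C\big(X-\gamma T(D)\big)\in\mathcal K\quad\text{whenever }X\in\mathcal K,\quad0<\gamma\le\gamma_0,\quad\|D-\nabla f(X)\|\le e_0.$$

With exact gradients, (3) satisfies $\|D^k-\nabla f(X^k)\|\le2\Lambda L\gamma/\alpha$. Iterates started in $\mathcal K$ therefore stay there forever whenever $\gamma/\alpha$ is small enough.

**Corollary 4.6.** For every depth $J\ge1$, Muon with its quintic satisfies the bounds of Theorem 4.2 on the spectral ball, the spectral sphere and the bounded-rank matrices. On the Stiefel manifold it can remain bounded away from stationarity for all sufficiently small stepsizes.

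**Scope.** The results assume exact arithmetic and an exact backward step. They leave open the borderline $\rho=2$ and, on the Stiefel manifold, maps with $\rho=1$ and $\min\psi'\le0$.

## A Preliminaries and helper results

We use three known facts.

**(F1)** If $\varphi$ is odd and $\mathcal C^1$ on $(-c,c)$, then $A\mapsto\varphi(A)$ is $\mathcal C^1$ on $\{\|A\|_{\rm op}<c\}$. It is Lipschitz in the Frobenius norm with constant $\sup|\varphi'|$. This follows from the Daleckii–Krein formula [20, Section V.3], applied to the symmetric dilation of $A$.

**(F2)** If $\varphi:\mathbb R\to\mathbb R$ is even and convex, then $\sum_i\varphi(\sigma_i(A)-\sigma_i(B))\le\sum_i\varphi(\sigma_i(A-B))$. This is Mirsky's inequality; see [1, Appendix A]. Moreover, $A\mapsto\sum_i\varphi(\sigma_i(A))$ is convex, with gradient $\varphi'(A)$ when $\varphi$ is differentiable [21].

**(F3)** Martingale differences $Z_i$ in a Euclidean space satisfy $\mathbb E\|\sum_iZ_i\|^p\le2\sum_i\mathbb E\|Z_i\|^p$ for $p\in[1,2]$ [16, Lemma 10].

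Assumption 2.1 gives $\|T(W)\|\le\Lambda\|W\|/\nu(W)\le\Lambda$. Each $P_C$ returns a nearest point in the Frobenius norm. For $X\in C$, $M=T(W)$ and $Z=P_C(X+\gamma M)$, comparing $Z$ with $X$ therefore gives
$$\|Z-X\|^2\le2\gamma\langle M,Z-X\rangle,\qquad\|Z-X\|\le2\gamma\Lambda.\tag{4}$$

**Lemma A.1.** The map $W\mapsto\nu(W)T(W)$ is $3\Lambda$-Lipschitz.

*Proof.* Write $\nu=\nu(W)$ and $\nu'=\nu(W')$, so that $|\nu-\nu'|\le\|W-W'\|$. By (F1),
$$\|\nu T(W)-\nu'T(W')\|\le\Lambda\big\|W-\tfrac\nu{\nu'}W'\big\|+\Lambda|\nu-\nu'|\le\Lambda\|W-W'\|+2\Lambda|\nu-\nu'|.\qquad\square$$

### A.1 Proof of Lemma 2.3

(i) Let $t$ have the two-point distribution in (2). Chebyshev's sum inequality gives
$$\mathbb E[t]\,\mathbb E[\psi(t)]\le c\,\mathbb E[t]\,\mathbb E[\psi_0(t)]\le c\,\mathbb E[t\psi_0(t)]\le c\,\mathbb E[t\psi(t)].$$

(ii) The derivative $q'$ is quadratic in $x^2$, with positive roots $x_+=0.5545\ldots$ and $x_-=1.0501\ldots$. Thus $q$ increases to $q(x_+)\in(1.20,1.21)$, decreases to $q(x_-)\in(0.681,0.683)$, and then increases to $q(1.21)<1$. Also $q(x)\ge3x$ on $[0,0.3]$. Hence $q$ maps $[0,1.21]$ into itself and satisfies $q(x)\ge\min(0.68,3x)$ there. The bounds on $\psi$ follow by induction.

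Let $\chi(x)=\min(x,0.68)$. On $[0,1.21]$ the map $\chi\circ q$ is nondecreasing and equals $\chi\circ q\circ\chi$. So $\chi\circ\psi=(\chi\circ q)^{\circ J}$ is nondecreasing, and (i) gives $\rho\le1.21/0.68<1.78$.

Finally, $q([0,x_+])\supset[0,x_+]$, so $\psi$ attains its maximum $q(x_+)$ at some $t\le x_+$. As a nonconstant polynomial, it decreases immediately afterwards. Since $2x_+^2<1$, it reverses an admissible pair. $\square$

## B Deterministic analysis

### B.1 Proof of Lemma 3.1

(i) Consider the polytope of probability vectors with a prescribed value of $\sum_iw_ih_i$. On it, both sides of the required inequality are linear in $w$. Its vertices have at most two nonzero entries, and for these the inequality follows from (2) and $\rho\ge1$.

(ii) Put $\Pi=I-\Gamma$, $H=\operatorname{Diag}h$ and $G=\operatorname{Diag}g$. The left side equals
$$\operatorname{tr}(HG)-\operatorname{tr}(H\Gamma G\Gamma)=2\operatorname{tr}(HG\Pi)-\operatorname{tr}(H\Pi G\Pi).$$
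Let $y_l$ be an orthonormal eigenbasis of $\Pi^{1/2}H\Pi^{1/2}$, and put $z_l=\Pi^{1/2}y_l$. Then $\|z_l\|\le1$ and $\sum_lz_lz_l^\top=\Pi$. Concordance, with weights proportional to the squared entries of $z_l$, gives
$$\operatorname{tr}(H\Pi G\Pi)=\sum_l(z_l^\top Hz_l)(z_l^\top Gz_l)\le\rho'\sum_l\|z_l\|^2\,z_l^\top HGz_l\le\rho'\operatorname{tr}(HG\Pi).\qquad\square$$

### B.2 Proof of Proposition 3.2

Let $U,V$ have columns $u_i,v_i$, and let $H=\operatorname{Diag}h$. Neither this proof nor the preceding one uses any regularity of $\psi$.

**Case 1: the ball, or the sphere with $\sigma_1(Y)\ge r$.** Let $U_1,V_1$ collect the singular vectors of $Y$ whose singular values exceed $r$; there may be none. Then
$$Z-X=\gamma(M-U_1SV_1^\top),\qquad\gamma S=U_1^\top YV_1-rI\succeq0.$$
Take $R=0$. Then (iii) holds because $\langle O,X\rangle\le\|X\|_{(s)}$. Define
$$x_i=U_1^\top u_i,\qquad y_i=V_1^\top v_i,\qquad z_i=\tfrac12(x_i+y_i),\qquad\pi_i=1-\|z_i\|^2.$$
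The matrix $A=(U_1^\top U+V_1^\top V)/2$ has columns $z_i$ and is a contraction. Hence $\Gamma=A^\top A$ satisfies $0\preceq\Gamma\preceq I$. Also
$$\operatorname{sym}(x_iy_i^\top)=z_iz_i^\top-\tfrac14(x_i-y_i)(x_i-y_i)^\top\preceq z_iz_i^\top.$$
Feasibility of $X$ gives $\operatorname{sym}(U_1^\top XV_1)\preceq rI$, and therefore
$$0\preceq S\preceq\operatorname{sym}(U_1^\top MV_1)\preceq\sum_jg_jz_jz_j^\top.$$
It follows that
$$\langle W',U_1SV_1^\top\rangle=\sum_ih_i'x_i^\top Sy_i\le\sum_ih_i'z_i^\top Sz_i\le\sum_{i,j}h_i'g_j\Gamma_{ij}^2.$$
Lemma 3.1(ii) now proves (i).

For (ii), let $\widehat W=U_1AHA^\top V_1^\top$. Every $X'$ in the ball satisfies $\langle\widehat W,X'\rangle\le r\operatorname{tr}(AHA^\top)=\langle\widehat W,Z\rangle$. Thus $\widehat W\in N_C(Z)$, both for the ball and for the sphere. We have
$$W-\widehat W=(U-U_1A)HV^\top+U_1AH(V-V_1A)^\top$$
and
$$\|u_i-U_1z_i\|^2+\|v_i-V_1z_i\|^2=2\pi_i.$$
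Hence $\|W-\widehat W\|^2\le4\sum_ih_i^2\pi_i$.

For (iv), the matrix $Z/r-U_1V_1^\top$ is a contraction supported on the orthogonal complements of $U_1$ and $V_1$. Therefore
$$\frac{u_i^\top Zv_i}r\ge x_i^\top y_i-\sqrt{(1-\|x_i\|^2)(1-\|y_i\|^2)}\ge x_i^\top y_i-1+\frac{\|x_i\|^2+\|y_i\|^2}2=1-2\pi_i.$$

**Case 2: the sphere with $\sigma_1(Y)<r$, or the bounded-rank set.** We first find orthogonal projectors $P,Q$ and a matrix $R$ satisfying (iii) such that
$$Z-X=\gamma(M-PMQ)+R,\qquad PWQ\in N_C(Z).\tag{5}$$

For the sphere, $Z=Y+(r-\langle O,Y\rangle)O$. Take $P=OO^\top$, $Q=O^\top O$ and $R=(r-\langle O,X\rangle)O$. Then (iii) is an equality. Since $\sigma_1(Z)$ is simple, $C$ is a smooth hypersurface near $Z$ with normal $O$. This gives (5).

For the rank constraint, take $P=I-OO^\top$ and $Q=I-O^\top O$. Then $Z=Y-PYQ$, so we set $R=-PXQ$. For every $t>0$, the point $Z+tO$ has rank exactly $s$, and $PWQ$ is normal to $C$ there. Letting $t\downarrow0$ gives (5). Let $F$ be the matrix sign of $PXQ$. Its row and column spaces are orthogonal to those of $O$, so $\|O+F\|_{\rm op}\le1$. Hence
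$$\langle O,X\rangle+\|R\|_*=\langle O+F,X\rangle\le\|X\|_*=\|X\|_{(s)},$$
which is (iii).

In both situations, put $\Gamma=U^\top PU$, $\Gamma'=V^\top QV$ and $\pi_i=1-(\Gamma_{ii}+\Gamma_{ii}')/2$. Then
$$\langle W',PMQ\rangle=\sum_{i,j}h_i'g_j\Gamma_{ij}\Gamma_{ij}'\le\frac12\sum_{i,j}h_i'g_j\big(\Gamma_{ij}^2+\Gamma_{ij}'^2\big).$$
Two applications of Lemma 3.1(ii) prove (i). Part (ii) follows from
$$\|W-PWQ\|^2\le\|(I-P)W\|^2+\|W(I-Q)\|^2=2\sum_ih_i^2\pi_i.\qquad\square$$

### B.3 Proof of Theorem 3.4

Put $W^k=-D^k$ and $M^k=T(W^k)$, so that $Y^k=X^k+\gamma M^k$. We omit $k$ when discussing a single step.

**Case (a), one step.** Let $W'=W-(\theta\nu/\Lambda)M$. Since $g_i\le\Lambda h_i/\nu$, its coefficients satisfy $(1-\theta)h_i\le h_i'\le h_i$. By Lemma 3.1(i), the vectors $h',g$ are $\rho'$-concordant with $\rho'=\rho/(1-\theta)$. Since $\rho=2-4\theta$, we have $(2-\rho')h_i'\ge2\theta h_i$. Proposition 3.2(i)–(ii) and $g_i\ge ah_i/\nu$ give
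$$\langle W',\Delta-R\rangle\ge\frac{2\theta a\gamma}\nu\sum_ih_i^2\pi_i\ge\frac{\theta a\gamma d^2}{2\nu}.$$
Using $\|W'\|_{\rm op}\le\nu$ and (4), we obtain
$$\langle W,\Delta\rangle\ge\frac\theta2\Big(\frac{a\gamma d^2}\nu+\frac{\nu\|\Delta\|^2}{\Lambda\gamma}\Big)-\nu\|R\|_*.\tag{6}$$

**Case (a), summing the defects.** Let $O^k$ be the matrix $O$ of step $k$, and define $O^{-1}$ in the same way from an SVD of $X^0$. The backward step preserves the singular vectors and their order, so $\langle O^{k-1},X^k\rangle=\|X^k\|_{(s)}$. Ky Fan's maximum principle gives $\langle O^k-O^{k-1},Y^k\rangle\ge0$. By Proposition 3.2(iii),
$$\|R^k\|_*\le\langle O^{k-1}-O^k,X^k\rangle\le\gamma\langle O^k-O^{k-1},M^k\rangle.$$
Put $B^k=\nu_kM^k$. Summation by parts gives
$$\frac1\gamma\sum_{k=0}^K\nu_k\|R^k\|_*\le\langle O^K-O^{-1},B^0\rangle+\sum_{k<K}\langle O^K-O^k,B^{k+1}-B^k\rangle.$$
Since $\|O^k\|=\sqrt s$, Lemma A.1 bounds the right side by $6\sqrt s\,\Lambda\big(\|D^0\|+\sum_{k<K}\|D^{k+1}-D^k\|\big)$. Summing (6) proves the claim.

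**Case (b).** Here we use the reference function argument of [1]. Extend $\psi$ to an odd function on $\mathbb R$ with $a\le\psi'\le\Lambda$, and put $\Phi(A)=\sum_i\int_0^{\sigma_i(A)}\psi^{-1}$. By (F1) and (F2), $\Phi$ is $1/\Lambda$-strongly convex, and its gradient $\psi^{-1}(A)$ is $1/a$-Lipschitz. In particular, $\nabla\Phi(M)=W/\nu$.

Let $Z=P_C(Y)$ and $N=(Y-Z)/\gamma=M-\Delta/\gamma$. All singular values of $X$ equal $r$, so (F2) gives $\Phi(N)\le\Phi(M)$. Strong convexity at $M$ then yields
$$\langle W,\Delta\rangle\ge\frac{\nu\|\Delta\|^2}{2\Lambda\gamma}.$$
The matrix $\nu\nabla\Phi(N)$ is diagonal in the singular bases of $Y$, so it is normal to $C$ at $Z$. Hence $d\le\nu\|\Delta\|/(a\gamma)$. These two bounds imply (6) with $R=0$ and $\theta=a/(2\Lambda)$. $\square$

## C Analysis in the stochastic setting

Let $\zeta^k=\nabla f(X^k,\xi^k)-\nabla f(X^k)$. Unrolling (3) gives $e^k:=D^k-\nabla f(X^{k+1})=\eta^k+b^k$, where
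$$\eta^k=(1-\alpha)^k\zeta^0+\alpha\sum_{i=1}^k(1-\alpha)^{k-i}\zeta^i,\qquad b^k=\sum_{i=0}^k(1-\alpha)^{k-i}\big(\nabla f(X^i)-\nabla f(X^{i+1})\big).$$
Both schedules satisfy $\alpha^p(K+1)\ge1$ and $\gamma\le\bar\gamma\alpha$. By (F3), $\mathbb E\|\eta^k\|^p\le2\sigma^p\big((1-\alpha)^k+\alpha^{p-1}\big)$, and so
$$\operatorname{avg}\|\eta^k\|^p\le4\sigma^p\alpha^{p-1}.\tag{7}$$
Smoothness, applied at $X^{k+1}$, gives
$$f(X^{k+1})\le f(X^k)+\langle D^k,\Delta^k\rangle-\langle e^k,\Delta^k\rangle+\tfrac L2\|\Delta^k\|^2.\tag{8}$$

### C.1 Proof of Theorem 4.2

Put $\omega_k=\|\Delta^k\|/\gamma$, so that $\omega_k\le2\Lambda$ by (4). The geometric series and Young's convolution inequality give, for all $k$ and $j$,
$$\|b^k\|\le\frac{2\Lambda L\gamma}\alpha,\qquad\sum_{k\le j}\|b^k\|^2\le\Big(\frac{L\gamma}\alpha\Big)^2\sum_{k\le j}\omega_k^2.\tag{9}$$
Since $\eta^k$ is a convex combination of the $\zeta^i$, we have $\mathbb E\|\eta^k\|\le\sigma$. The identity $D^{k+1}-D^k=\alpha(\zeta^{k+1}-e^k)$ then gives
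$$\mathbb E\|D^{k+1}-D^k\|\le2\alpha\sigma+2\Lambda L\gamma=O(\alpha).$$
Also $\|\nabla f\|^2\le2L(f-f_\star)$, so $\mathbb E\|D^0\|=O(1)$.

Sum (8) up to any $j\le K$, and apply Theorem 3.4, (9) and $\nu_k\ge\epsilon$. With $\kappa=\theta\epsilon/(6\Lambda)$, we obtain
$$\begin{aligned}&\mathbb Ef(X^{j+1})+\gamma\sum_{k\le j}\mathbb E\Big[\frac{\theta ad_k^2}{2\nu_k}+3\kappa\omega_k^2\Big]\\&\qquad\le f(X^0)+\gamma\sum_{k\le j}\mathbb E\Big[\|\eta^k\|\omega_k+\frac{2L\gamma}\alpha\omega_k^2\Big]+O\big(\gamma\alpha(K+1)\big).\end{aligned}\tag{10}$$
The last constant is independent of $\epsilon$.

**Part (i).** The stepsize condition says that $2L\gamma/\alpha\le\kappa$. For $x\ge0$ and $0\le\omega\le2\Lambda$,
$$x\omega\le\kappa\omega^2+\kappa^{1-p}(2\Lambda)^{2-p}x^p.$$
Indeed, either $x\le\kappa\omega$, or $\omega\le(x/\kappa)^{p-1}(2\Lambda)^{2-p}$. Insert this bound and (7) into (10), and use $\alpha\le\alpha^{p-1}$ and $\gamma(K+1)\alpha^{p-1}=\bar\gamma$. Uniformly in $j\le K$,
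$$\mathbb Ef(X^{j+1})-f_\star+\gamma\sum_{k\le j}\mathbb E\Big[\frac{\theta ad_k^2}{2\nu_k}+\kappa\omega_k^2\Big]=O(1).$$

This has two consequences. First, $\mathbb E\|\nabla f(X^k)\|=O(1)$. Since $D^k$ is a convex combination of stochastic gradients, $\mathbb E\nu_k=O(1)$. Second, both $\operatorname{avg}[d_k^2/\nu_k]$ and $\operatorname{avg}[\omega_k^2]$ are $O(\alpha^{p-1})$. By Cauchy–Schwarz and (9),
$$\operatorname{avg}[d_k]\le\sqrt{\operatorname{avg}[d_k^2/\nu_k]\operatorname{avg}[\nu_k]}=O(\alpha^{\frac{p-1}2}),\qquad\operatorname{avg}\|b^k\|=O(\alpha^{\frac{p-1}2}).$$
By (7) and $p\le2$, the same bound holds for $\operatorname{avg}\|\eta^k\|$. The claim follows from $\operatorname{res}(X^{k+1})\le d_k+\|e^k\|$.

**Part (ii).** Each of $1/(\gamma(K+1))$, $\gamma/\alpha$, $\alpha^{(p-1)/p}$ and $\alpha$ is $O(\delta_K)$. Thus (7), (9), (10) and $\omega_k\le2\Lambda$ give
$$\operatorname{avg}[d_k^2/\nu_k]=O(\delta_K),\qquad\operatorname{avg}\|e^k\|=O(\delta_K).$$
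For any closed cone $N$, the function $W\mapsto\operatorname{dist}(W,N)^2/\nu(W)$ is $3$-Lipschitz. This holds because $\operatorname{dist}(\cdot,N)$ and $\nu$ are $1$-Lipschitz and $\operatorname{dist}(\cdot,N)\le\nu$. Replacing $-D^k$ by $-\nabla f(X^{k+1})$ therefore costs at most $3\|e^k\|$. $\square$

### C.2 Proof of Theorem 4.4

Clipping moves $Y^k$ by $(\sigma_1(Y^k)-r)_+\le\gamma b$ in the spectral norm. Hence $\|\Delta^k\|_{\rm op}\le2\gamma b$, and the drift satisfies $\|b^k\|_*\le2bL\gamma/\alpha$. Estimate (7) holds in the norm $|\cdot|$, so $\operatorname{avg}\|e^k\|_*=O(\delta_K)$.

At step $k$, write $-D^k=\sum_ih_iu_iv_i^\top$ and set
$$c_i=1-u_i^\top X^{k+1}v_i/r\in[0,2],\qquad Q_k=\sum_ic_ih_i\min\Big(1,\frac{h_i}{\ell\nu_k}\Big).$$
Proposition 3.2(i) with $W'=W$, together with (iv), gives $\langle-D^k,\Delta^k\rangle\ge\gamma a(1-\rho/2)Q_k$. Inequality (8) now holds with the spectral norm. Summing it gives
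$$a(1-\rho/2)\operatorname{avg}[Q_k]\le\frac{f(X^0)-\min_Cf}{\gamma(K+1)}+2b\operatorname{avg}\|e^k\|_*+2Lb^2\gamma=O(\delta_K).$$
Split the indices according to whether $h_i\ge\ell\nu_k$, and apply Cauchy–Schwarz to those with $h_i<\ell\nu_k$. This yields
$$\operatorname{gap}(X^{k+1})-2\|e^k\|_*\le\sum_ic_ih_i\le Q_k+\sqrt{2n\ell\nu_kQ_k}.$$
Average this bound, using Cauchy–Schwarz and $\mathbb E\nu_k\le G_f+\sigma+\epsilon$. $\square$

## D Construction of the trapping regions

For an admissible pair $t=(t_1,t_2)$, put $h_i=\epsilon t_i/(1-\|t\|)$. If $W$ has nonzero singular values $h_1,h_2$, then $h_i/\nu(W)=t_i$.

Both constructions use the same mechanism. We keep the tangential gradient nonzero, and vary the normal gradient so that the method switches between descent and ascent.

### D.1 Proof of Theorem 4.5(a)

**Step 1: ascent and descent with the same tangential gradient.** Let $\mathcal S$ be the space of symmetric $3\times3$ matrices supported on the upper-left $2\times2$ block. Put $\mathcal Z=\mathcal S^\perp$ and $N=E_{11}$.

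Choose $t_1,t_2,\lambda$ for which the quotient in (2) exceeds $2$. Then $t_1\ne t_2$ and $0<\lambda<1$. Choose an orthonormal basis $u_1,u_2$ of the first coordinate plane such that the second entry of $u_1$ is $\sqrt\lambda$. Set
$$W=h_1u_1u_1^\top+h_2u_2u_2^\top,\qquad M=T(W),\qquad P=W-W_{11}N.$$
We have $W_{12}\ne0$ and $W_{22}>0$. The chosen quotient equals $W_{22}M_{22}/(WM)_{22}$, so
$$\langle P,M\rangle=2(WM)_{22}-W_{22}M_{22}<0.$$

The upper block of $W_\tau=P+\tau N$ is positive definite exactly when $\tau>\tau_0:=W_{12}^2/W_{22}$. The matrix $W_{\tau_0}$ has rank one, so $T(W_{\tau_0})$ is a positive multiple of it, and $\langle P,T(W_{\tau_0})\rangle>0$. Put $\tau_-=W_{11}$. By continuity, choose $\tau_+\in(\tau_0,\tau_-)$ with $\langle P,T(W_{\tau_+})\rangle>0$.

Fix $\tau\in[\tau_+,\tau_-]$, and rotate the first coordinate plane so that $W_\tau=\operatorname{Diag}(\hat h_1,\hat h_2,0)$. This rotation preserves $\mathcal Z$. Write $T(W_\tau)=\operatorname{Diag}(\hat g_1,\hat g_2,0)$.

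By (F1), $T$ is $\mathcal C^1$ near $W_\tau$, and the derivative of $\nu$ vanishes on $\mathcal Z$. Orthogonal equivariance of $T$, and direct differentiation for $E_{33}$, give the following eigenvectors of the derivative of $T$ at $W_\tau$:

- $E_{12}-E_{21}$, with eigenvalue $(\hat g_1+\hat g_2)/(\hat h_1+\hat h_2)$;
- $E_{i3}$ and $E_{3i}$ for $i=1,2$, with eigenvalue $\hat g_i/\hat h_i$;
- $E_{33}$, with eigenvalue $\psi'(0)/\nu(W_\tau)$.

These form an orthogonal basis of $\mathcal Z$, and each eigenvalue is at least $a/\nu(W_\tau)$. Moreover, $T(W_\tau)\in\mathcal S$ has a positive definite upper block. By compactness there is $r_0>0$ such that, for all $\tau\in[\tau_+,\tau_-]$ and $\zeta\in\mathcal Z$ with $\|\zeta\|\le r_0$,
$$\begin{gathered}\pm\langle P,T(W_{\tau_\pm}-\zeta)\rangle>0,\qquad\langle N,T(W_\tau-\zeta)\rangle>0,\\\langle\zeta,T(W_\tau-\zeta)\rangle<0\quad\text{if }\|\zeta\|=r_0.\end{gathered}\tag{11}$$

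**Step 2: closing the remaining direction into a circle.** Put $d=-2W_{12}/W_{22}\ne0$ and $V=E_{12}+E_{21}+dE_{22}$. Then $N,P,V$ form an orthogonal basis of $\mathcal S$. The inequalities (11) control every direction except $V$. We make $V$ tangent to a closed orbit of symmetries of $C$.

Choose distinct $w_2,w_3\in(0,1)$ with $(w_3-w_2)^2=d^2w_2w_3$. For the ball and the sphere, let $x=(1,\sqrt{1-w_2},\sqrt{1-w_3})$. For the rank constraint, let $x=(0,\sqrt{w_2},\sqrt{w_3})$. Let $\Pi$ be the permutation matrix exchanging coordinates $2$ and $3$, and put
$$\bar X=\operatorname{Diag}(x)\Pi\in C,\qquad V'=V\Pi=E_{13}+E_{21}+dE_{23}.$$
Define skew-symmetric matrices $A,B$ by
$$A_{ij}=\frac{V_{ij}'x_j}{x_j^2-x_i^2},\qquad B_{ij}=\frac{V_{ij}'x_i}{x_j^2-x_i^2},\qquad(i,j)\in\{(1,3),(2,1),(2,3)\}.$$
An entrywise check gives $A\operatorname{Diag}(x)-\operatorname{Diag}(x)B=V'$. Also
$$\tfrac12\big(\|A\|^2-\|B\|^2\big)=\pm\Big(\frac1{w_3}-\frac1{w_2}+\frac{d^2}{w_3-w_2}\Big)=0.$$
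The rotations $e^{tA}$ and $e^{tB}$ of $\mathbb R^3$ thus have the same period. Hence
$$\Theta_t(X)=e^{tA}X\,\Pi e^{-tB}\Pi$$
defines an isometric action of a circle. It preserves $C$, commutes with $T$, and has velocity $V$ at $\bar X$.

The stabilizer of $\bar X$ is trivial. Indeed, if $\Theta_t(\bar X)=\bar X$, then $e^{tA}$ commutes with $\operatorname{Diag}(x)^2$ and is therefore diagonal. Since $A_{13}A_{23}\ne0$, the rotation axis is not a coordinate axis, so $e^{tA}=I$.

By the tubular neighborhood theorem, each point of a thin tube around the orbit is uniquely of the form $X=\Theta_t(\bar X+H)$, with $t$ in the circle and $H\perp V$ small. Define smooth invariant maps on the tube by
$$y(X)=\langle P,H\rangle,\qquad z(X)=\operatorname{proj}_{\mathcal Z}H.$$
Put $\beta(X)=\sigma_1(X)-1$ for the ball and the sphere, and $\beta(X)=-\det X/(x_2x_3)$ for the rank constraint. This function is also smooth and invariant on a thin tube. There, $C$ is $\{\beta\le0\}$ for the ball and $\{\beta=0\}$ otherwise. At $\bar X$,
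$$\nabla\beta=N,\qquad\nabla y=P,\qquad\mathrm Dz=\operatorname{proj}_{\mathcal Z}.\tag{12}$$
After shrinking the tube, $(\beta,y,z)$ are coordinates on the slice $t=0$.

**Step 3: the objective.** Let $\tau(\cdot)$ be the affine function with $\tau(-1)=\tau_+$ and $\tau(1)=\tau_-$. For small $\delta>0$, define in the tube
$$f=-y-\beta\,\tau(y/\delta)+\frac{\|z\|^2}{2\delta},\qquad\mathcal K=\{X\in C:\ \beta\ge-\delta^2,\ |y|\le\delta,\ \|z\|\le r_0\delta\}.$$
The set $\mathcal K$ is compact and contains a neighborhood of $\bar X$ in $C$. Extend $f$ using a smooth cutoff that equals $1$ near $\mathcal K$.

By invariance it suffices to consider $X\in\mathcal K$ on the slice, where $X=\bar X+O(\delta)$. Write $(\upsilon,\zeta)=(y(X),z(X))/\delta$. From (12) and $|\beta|\le\delta^2$,
$$-\nabla f(X)=W_{\tau(\upsilon)}-\zeta+O(\delta).\tag{13}$$
We have $N_C(X)\subset\mathbb R\nabla\beta(X)$, and $P$ is orthogonal to $N$ and to $\mathcal Z$. Therefore $\operatorname{res}(X)\ge\|P\|-O(\delta)$.

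**Step 4: invariance.** Let $\|D-\nabla f(X)\|\le e_0$ and $Z=P_C(X-\gamma T(D))$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\delta$, $e_0$ and $\gamma/\delta$ tend to zero. By (13),
$$T(-D)=M_0+o(1),\qquad M_0:=T(W_{\tau(\upsilon)}-\zeta).$$
By (4), $Z$ lies in the tube. The optimality condition for the projection gives
$$Z-X=\gamma\big(T(-D)-\mu\nabla\beta(Z)\big),\qquad\|\mu\nabla\beta(Z)\|\le\Lambda,$$
for some scalar $\mu$. By (12), the step therefore changes $(\upsilon,\zeta)$ by
$$\frac\gamma\delta\big(F(\upsilon,\zeta)+o(1)\big),\qquad F(\upsilon,\zeta)=\big(\langle P,M_0\rangle,\operatorname{proj}_{\mathcal Z}M_0\big).$$

The field $F$ is continuous and independent of $\delta$. By (11), it points strictly inward across each of the three faces of the cylinder $[-1,1]\times\{\|\zeta\|\le r_0\}$. By compactness, it does so uniformly on a fixed neighborhood of each face. Take $\delta$, $e_0$ and $\gamma_0/\delta$ small. Then a step that starts in such a neighborhood moves away from that face, and any other step is too short to reach it. So the cylinder is invariant.

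It remains to check that $\beta(Z)\ge-\delta^2$. This is clear if $\beta(Z)=0$. Otherwise $C$ is the ball and $\mu=0$, and (11) gives
$$\beta(Z)-\beta(X)=\gamma\big(\langle N,M_0\rangle+o(1)\big)>0.$$
Thus $Z\in\mathcal K$. $\square$

### D.2 Proof of Theorem 4.5(b)

Choose an admissible pair with $t_1>t_2$ and $\psi(t_1)<\psi(t_2)$. Put
$$w=\frac{h_1-h_2}2,\qquad\tau=\frac{h_1+h_2}2,\qquad\Omega=E_{21}-E_{12},\qquad S=E_{12}+E_{21}.$$
Let $R_\vartheta=e^{\vartheta\Omega}$ and $\mathcal K=\{R_\vartheta:0\le\vartheta\le1\}$. Near $\mathcal K$, the projection is $P_C(X)=R_{\vartheta(X)}$, where $\vartheta(X)=\arctan(\langle\Omega,X\rangle/\operatorname{tr}X)$. Define there
$$f(X)=-2w\,\vartheta(X)-\tau\,\vartheta(X)\,\langle R_{\vartheta(X)}S,X\rangle,$$
and extend $f$ by a cutoff.

At $R_\vartheta$ we have $\nabla\vartheta=R_\vartheta\Omega/2$. Since $\operatorname{tr}S=\operatorname{tr}(\Omega S)=0$,
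$$-\nabla f(R_\vartheta)=R_\vartheta(w\Omega+\tau\vartheta S).$$
The tangential part is $wR_\vartheta\Omega$, so $\operatorname{res}=\sqrt2\,w>0$ on $\mathcal K$.

Uniformly as $\gamma,e_0\to0$, a step changes the angle by
$$\tfrac\gamma2\big(F(\vartheta)+o(1)\big),\qquad F(\vartheta)=\langle\Omega,T(w\Omega+\tau\vartheta S)\rangle.$$
The matrix $T(w\Omega)$ is a positive multiple of $\Omega$, so $F(0)>0$. Also $w\Omega+\tau S=h_1E_{21}+h_2E_{12}$, so $F(1)=\psi(t_1)-\psi(t_2)<0$. The continuous field $F$ thus points strictly inward at both ends of $[0,1]$. As in Step 4, $\mathcal K$ is invariant for small $\gamma_0$ and $e_0$. $\square$
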